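# Trading spare bins for fragmentations in Variable Cost and Size Bin Packing with Item Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Variable Cost and Size Bin Packing Problem with Item Fragmentation, items must be packed at minimum cost into heterogeneous bins using at most $F$ splits. Casazza proved that the problem is NP-hard even if $F=\infty$, and that the pricing problem of its extended formulation is solvable in pseudo-polynomial time. We give guarantees for the whole problem. Suppose that the data are integers, that $m$ bins are listed, and that $\Delta$ is the largest weight or capacity. We find in pseudo-polynomial time a packing that costs no more than the optimum and has at most $F+6\Delta$ splits. Unless P = NP, the term $6\Delta$ cannot be replaced by $\Delta^{1-\varepsilon}$. If spare bins of capacity $\Delta$ are available free of charge, the time becomes polynomial and the bound on the extra splits decays exponentially in their number. Logarithmically many spare bins suffice to respect the budget $F$ exactly. For identical bins, with no item larger than a bin, this gives additive error $O(\log \mathrm{OPT})$ for every $F$. Finally, the worst-case number of spare bins needed to attain the dual bound matches the additive integrality gap of classical bin packing up to constant factors.

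**Keywords** Bin Packing · Item Fragmentation · Variable Cost and Size · Additive Approximation · Integrality Gap

## 1 Introduction

The *Bin Packing Problem (BPP)* asks for an assignment of weighted items to as few bins as possible. When the items are messages and the bins are channels, an item can be divided among several bins, although every division has a price. This leads to the *BPP with Item Fragmentation*, introduced and shown to be NP-hard in [15]. Its *Variable Cost and Size* version (VCSBF) gives each bin its own capacity and cost, and allows at most $F$ fragmentations in total.

For identical bins, greedy algorithms were analyzed in [16] and exact methods were developed in [4]. The strongest guarantees that we know for a general budget $F$ are the asymptotic approximation schemes of [19,20]. They lose a factor $1+\varepsilon$ in the number of bins, besides an additive term. When the objective is the number of fragments, ratios of about $6/5$ are known for identical bins [14], and for arbitrary bins whose total capacity equals the total weight [5].

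More is known for $F=0$. Bins of general cost in unlimited supply admit an asymptotic scheme [10]. For the BPP, the additive error was reduced from $O(\log^2\mathrm{OPT})$ [13] to $O(\log \mathrm{OPT})$ [12]. It was recently proved that a constant additive error is NP-hard to achieve [17], even with three items per bin [7]. The configuration LP can have gap $\Omega(\sqrt{\log n/\log\log n})$ on $n$ items [18].

The VCSBF was studied by Casazza [3]. He proved that it is NP-hard even for $F=\infty$ (Theorem 1 there), that it can be modeled by *chains* of bins (Theorem 4), and that a best chain can be priced in pseudo-polynomial time (Theorem 5). Pricing yields a dual bound, and packings are then sought by branching. These results leave open whether good packings can be found in pseudo-polynomial time, and how far the dual bound is from them.

We address both questions. Let $m$ be the number of bins, $n$ the number of items and bins together, and $\Delta$ the largest of the integer weights and capacities. Deciding feasibility is already strongly NP-hard, so some constraint has to be relaxed. We allow extra fragmentations or *spare bins*, which are additional bins of capacity $\Delta$ whose cost is not counted. Our contributions are as follows:

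- Given a feasible instance, we find in pseudo-polynomial time a packing of cost at most OPT with no spare bin and at most $F+6\Delta$ fragmentations (Theorem 2).
- Our main result extends this to any number $s\ge0$ of spare bins. The cost is at most OPT and the number of fragmentations is at most
$$F+O(\min\{n,m^2,\Delta\})\cdot2^{-\Omega(s)}.$$
The algorithm is deterministic, and polynomial for $s\ge1$ (Theorem 3). In particular, $O(\log\min\{m,\Delta\})$ spare bins remove all extra fragmentations.
- Even for identical bins, it is strongly NP-hard to achieve $\Delta^{1-\varepsilon}$ extra fragmentations without spare bins. It is NP-hard to achieve $m^{1-\varepsilon}$ with any fixed number of spare bins (Theorem 1).
- In the worst case, the number of spare bins needed to attain the rounded-up dual bound within budget matches the integrality gap of the BPP up to constant factors (Theorem 4). Relative to this bound, the decay in $s$ cannot be faster than $2^{-O(s^2\log s)}$ (Theorem 5).

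The work closest in technique is that of Doron-Arad [7], who reduces the BPP to three items per bin by encoding the partial loads of a bin as states. We adapt this idea to chains, with bins as elements of negative size, and combine it with the iterated rounding of [13].

Section 2 defines the problem and proves the hardness results. Section 3 treats the extended formulation, and Section 4 gives the algorithms. Section 5 analyzes the dual bound, and Section 6 concludes.

## 2 Modeling

An instance has a nonempty set $I$ of items with positive integer weights $w_i$, a set $B$ of bins with positive integer capacities $q_j$ and nonnegative integer costs $c_j$, and an integer budget $F\ge0$. Items and bins are listed one by one. We write
$$m=|B|,\qquad n=|I|+|B|,\qquad W=\sum_{i\in I}w_i,\qquad \Delta=\max\{\max_i w_i,\max_j q_j\}.$$
Items may be larger than bins.

A *packing* distributes the items among bins without exceeding their capacities. An item that meets $k$ bins accounts for $k-1$ fragmentations. The cost of a packing is the total cost of the bins of $B$ that it uses. An instance is *feasible* if it has a packing with no spare bin and at most $F$ fragmentations, and OPT is the least cost of such a packing.

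### 2.1 Chains

We call items and bins *elements*, and give them signed sizes $\sigma_i=w_i$ and $\sigma_j=-q_j$. A *chain* is a nonempty set of elements whose total signed size is at most zero. Every chain contains a bin.

**Proposition 1 ([3])** *A packing that uses the bins $S$ and has $\varphi$ fragmentations yields a partition of $I\cup S$ into at least $|S|-\varphi$ chains. Conversely, a partition of $I\cup S$ into $k$ chains yields a packing into $S$ with at most $|S|-k$ fragmentations.*

*Proof* The item–bin incidence graph has $|I|+|S|$ vertices and $|I|+\varphi$ edges, and its components are chains. For the converse, fill the bins of each chain one after another, as in the Next-Fit algorithm of [16]. A split occurs only when passing to the next bin. □

In particular, we may assume that $F\le m$.

**Observation 1** *The elements of a chain can be ordered as $e_1,\dots,e_k$ so that there are integer states $v_0,\dots,v_k\in[-\Delta,\Delta]$ with $v_0=v_k=0$ and $v_{i-1}+\sigma_{e_i}\le v_i$. If the total size is zero, all these inequalities are equalities.*

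*Proof* Raise the sizes of the bins towards zero, in integer steps, until the total is zero. Then repeatedly take an element of negative size if the partial sum is positive, and one of nonnegative size otherwise. Use the partial sums as states. □

### 2.2 Computational complexity

A *three-item instance* is a BPP instance with integer capacity $D$ and $3M$ integer weights in $(D/4,D/2)$. We place many copies of such an instance side by side, in such a way that mixing copies wastes capacity. The copies are separated by the convexity of the squared norm, as in Behrend's construction [1].

**Lemma 1** *Let $J$ be a three-item instance, and let $R\ge2$ and $r\ge1$ be integers. There is an explicit instance with $m=MR^r$ identical bins of capacity $\Delta=728\,r\,3^rMDR^{r+2}$ and $4m$ items, with the following properties.*

*(a) If $J$ can be partitioned into feasible triples, then the items fit into the $m$ bins without fragmentation. A fractional partition of $J$ likewise gives a fractional packing.*

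*(b) If $J$ needs at least $M+g$ bins, then every packing into $m+s$ bins has at least $\frac12R^r(g-\frac12-182\cdot3^rs)$ fragmentations.*

*Proof* Put $L=(3R)^r$ and $H=8rMDR^2$, so that $\Delta=91LH$. For $u\in\{0,\dots,R-1\}^r$, let $\lambda(u)$ be the number with digits $u$ in base $3R$. Then $0\le3\lambda(u)<L$. Copy $u$ contains:

- for each weight $a$ of $J$, a light item of weight $(14L+\lambda(u))H+D\|u\|_2^2+a$;
- $M$ heavy items of weight $(49L-3\lambda(u))H-3D\|u\|_2^2-D$.

Three light items and one heavy item of the same copy have total weight $\Delta+a_1+a_2+a_3-D$. This proves (a). In the fractional case, spread each triple evenly over the heavy items of its copy and over the bins.

For (b), call a bin *pure* if it contains no part of a split item. Give light items score 2 and heavy items score 7. Each weight differs by less than $LH$ from $7LH$ times the score. A set of score at least 14 has a subset of at most seven items with score at least 14, so it does not fit into a bin. A pure bin of score at most 12 has at most six items and wastes at least $H$.

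A pure bin of score 13 holds three light items, from copies $u_1,u_2,u_3$, and a heavy item from a copy $u_0$. Its load minus $\Delta$ is
$$H\Big(\sum_{k=1}^3\lambda(u_k)-3\lambda(u_0)\Big)+\Big[D\Big(\sum_{k=1}^3\|u_k\|_2^2-3\|u_0\|_2^2\Big)+\sum_{k=1}^3a_k-D\Big].$$
The square bracket has absolute value at most $H/2$. Hence, if the bin wastes less than $H/2$, the first term is zero. No carries occur in base $3R$, so $u_1+u_2+u_3=3u_0$. The bracket then equals $D\sum_k\|u_k-u_0\|_2^2+\sum_ka_k-D$. It is nonpositive only if all four copies coincide and $\sum_ka_k\le D$. Call such a bin *tight*.

If a copy has $t$ tight bins, then $J$ fits into $t+2(M-t)$ bins, and so $t\le M-g$. The total waste in $m+s$ bins is at most $s\Delta+R^rMD/4$. Every pure bin that is not tight wastes at least $H/2$, so there are at most $R^r(182\cdot3^rs+\frac12)$ such bins. With $\varphi$ fragmentations, at most $2\varphi$ bins are not pure. Therefore
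$$MR^r\le R^r(M-g)+R^r\big(182\cdot3^rs+\tfrac12\big)+2\varphi.\qquad\square$$

**Theorem 1** *Fix $\varepsilon\in(0,1)$ and an integer $s\ge0$. For identical bins of capacity $\Delta$, consider the instances whose items fit into $m$ bins without fragmentation.*

*(a) It is strongly NP-hard to distinguish them from instances in which every packing into $m$ bins has more than $\Delta^{1-\varepsilon}$ fragmentations.*

*(b) It is NP-hard to distinguish them from instances in which every packing into $m+s$ bins has more than $m^{1-\varepsilon}$ fragmentations.*

*Proof* (a) Deciding whether a three-item instance fits into $M$ bins is strongly NP-hard, as this includes 3-Partition [11]. Apply Lemma 1 with $g=1$, $s=0$, $r=\lceil4/\varepsilon\rceil$ and $R=728\,r\,3^rMD$. The size of the new instance and all its numbers are polynomial in $MD$, and $\Delta=R^{r+3}$. A negative instance forces at least $R^r/4>R^{r-1}\ge\Delta^{1-\varepsilon}$ fragmentations.

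(b) By [7, Theorem 1.1], for some constant $\alpha>0$ it is NP-hard to distinguish three-item instances of optimum $M$ from those of optimum greater than $M+\alpha\log^*M$. Instances with bounded $M$ are easy, so hardness also holds for the fixed gap $g=546s+3$. Apply Lemma 1 with $r=1$ and $R=(2M)^{\lceil1/\varepsilon\rceil}$. A negative instance forces more than $R\ge m^{1-\varepsilon}$ fragmentations. □

## 3 Extended formulation

Let $\Gamma$ be the set of chains. For a nonnegative vector or measure, $|\cdot|$ denotes its total mass. The *Master Problem (MP)* is
$$\begin{aligned}
z=\min\ &c\cdot x\\
\text{s.t. }&\textstyle\sum_{l\ni i}y_l=1&&\forall i\in I,\\
&\textstyle\sum_{l\ni j}y_l=x_j&&\forall j\in B,\\
&|x|-|y|\le F,\\
&x\in[0,1]^B,\quad y\in\mathbb R_{\ge0}^\Gamma .
\end{aligned}$$
By Proposition 1, a feasible instance has a feasible MP and $\lceil z\rceil\le\mathrm{OPT}$. This is the master problem of [3] with the bins listed individually. In [3] a chain is also limited to $F+1$ bins. That restriction can only increase $z$, so our upper bounds on the cost remain valid under it.

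We do not need exact pricing. The following lemma uses the averaging argument of Blackwell [2].

**Lemma 2** *If the MP is feasible, one can find in polynomial time $x\in[0,1]^B$ and $y\ge0$ with $c\cdot x\le\lceil z\rceil$, $|x|-|y|\le F+1$, and*
$$\sum_{i\in I}\Big|\sum_{l\ni i}y_l-1\Big|+\sum_{j\in B}\Big|\sum_{l\ni j}y_l-x_j\Big|\le1.\tag{1}$$

*Proof* For an integer $\zeta\ge0$, consider the points $(x,y,\varphi)$ with $x\in[0,1]^B$, $c\cdot x\le\zeta$, $y\ge0$, $|y|\le m$ and $0\le\varphi\le F$. The *residual* of such a point is the vector $r\in\mathbb R^{n+1}$ consisting of the $n$ differences in (1) and of $|x|-|y|-\varphi$. Its entries have absolute value at most $2m$. If $\zeta\ge z$, some point has residual zero.

Given a polynomially bounded vector $u$, we can minimize $u\cdot r$ within additive error 1 in polynomial time, because the problem separates. The part in $\varphi$ is trivial, and the part in $x$ is a linear program. An optimal $y$ is either zero or puts weight $m$ on a chain minimizing $\sum_{e\in l}u_e$. Round each $u_e$ down to a multiple of $1/(mn)$. For each of the polynomially many rounded totals, dynamic programming finds a nonempty set of least signed size. This gives a chain within $1/m$ of the minimum.

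Starting from $u=0$, repeatedly find such an approximate minimizer and add its residual $r$ to $u$. If a minimizer ever has $u\cdot r>1$, then $\zeta<z$ and we stop. Otherwise each step increases $\|u\|_2^2$ by at most $2+4m^2(n+1)$. After $\tau=6m^2(n+1)^2$ steps we have $\|u/\tau\|_1\le1$. The average of the points found then satisfies all requirements, with cost at most $\zeta$. Binary search over $0\le\zeta\le\sum_jc_j$ finds a successful value $\zeta\le\lceil z\rceil$. □

## 4 Algorithm

We first treat the case without spare bins, where the difficulty is to select bins whose cost does not exceed the optimum. We then show how spare bins reduce the number of fragmentations.

### 4.1 Packing without spare bins

Fix an integer $Q$ with $W\le Q\le m\Delta$, representing the total capacity to be opened. Add $Q-W$ dummy items of weight 1. For $x\in[0,1]^B$ and $1\le a\le\Delta$, let $b_a$ be the number of items of weight $a$, and let $b_{-a}=\sum_{j:q_j=a}x_j$.

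We use a signed version of the arc-flow model [21]. Take the complete loopless digraph on $\{-\Delta,\dots,\Delta\}$, and label the arc $(u,v)$ by $v-u$. Let $\nu(x)$ be the maximum flow leaving node 0 in a circulation whose arcs of label $a$ carry at most $b_a$ in total, for every $a$. Define
$$\psi(x)=|x|-\nu(x).$$
We write $d^+$ for the positive part of a vector $d$.

**Lemma 3** *The function $\psi$ has the following properties.*

*(a) It is convex, and $\psi(x')\le\psi(x)+|(x'-x)^+|$ for all $x,x'\in[0,1]^B$.*

*(b) If $x^*$ indicates the bins of an optimal packing and $Q=q\cdot x^*$, then $\psi(x^*)\le F$.*

*(c) If $x$ is integral and $q\cdot x=Q$, a packing into the bins of $x$ with at most $\min\{m,\psi(x)+2\Delta\}$ fragmentations can be found in time polynomial in $n$ and $\Delta$.*

*Proof* (a) The LP value $\nu$ is concave and nondecreasing. A circulation decomposes into simple cycles, each leaving node 0 at most once. If one supply drops by $\delta$, we can restore feasibility by removing cycles of total weight at most $\delta$. Thus raising a coordinate by $\delta$ raises $\psi$ by an amount in $[0,\delta]$, which gives the inequality.

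(b) Proposition 1 gives at least $|x^*|-F$ chains. The dummy items fill each of them to total size zero. By Observation 1, each then gives a closed walk through node 0.

(c) Decompose an optimal circulation into simple cycles, and keep those through node 0. Reoptimize their weights to obtain a basic solution of the $2\Delta$ supply constraints, and round the weights down. The labels of the resulting cycles describe at least $\nu(x)-2\Delta$ disjoint chains of size zero. The remaining elements have total size zero, so they form a chain if there are any. Apply Proposition 1 and delete the dummy items. □

The next proof combines a partial-sum argument from knapsack proximity [9] with an exchange in the spirit of [6]. Its key step is to relax the budget *before* solving the LP. The cost saved by this relaxation pays for the whole rounding.

**Theorem 2** *Given a feasible instance, a packing of cost at most $\mathrm{OPT}$, with no spare bin and at most $F+\min\{m,6\Delta\}$ fragmentations, can be found in time polynomial in $\Delta$ and the input length.*

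*Proof* For each $Q$ we perform the following steps, skipping $Q$ if one of the problems is infeasible.

1. Find an optimal solution $x$ of
$$\min\{c\cdot x:\ x\in[0,1]^B,\ q\cdot x=Q,\ \psi(x)\le F+2\Delta\}.\tag{2}$$
With the circulation variables, this is an LP of pseudo-polynomial size. By filling bins of equal capacity in order of cost, we may assume that $x$ has at most $\Delta$ fractional coordinates.
2. Round these coordinates one at a time, down if the current total capacity is at least $Q$ and up otherwise. The result $x'$ satisfies $|q\cdot x'-Q|<\Delta$ and $\|x'-x\|_1\le\Delta$.
3. Find a cheapest $\hat x\in\{0,1\}^B$ with $q\cdot\hat x=Q$ and $|(\hat x-x')^+|\le\Delta$. This is done by dynamic programming over the capacity and the number of newly opened bins.
4. Apply Lemma 3(c) to $\hat x$.

By Lemma 3(a), $\psi(\hat x)\le F+4\Delta$. Every packing produced therefore satisfies the bound on fragmentations. We return the cheapest one.

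It remains to show that $c\cdot\hat x\le c\cdot x^*$ when $Q=q\cdot x^*$. For this value of $Q$, problem (2) is feasible by Lemma 3(b).

Start from $x'$, and call the current capacity minus $Q$ the *error*. Whenever the error is positive, close an open bin that $x^*$ does not use. Whenever it is negative, open a closed bin that $x^*$ uses. Such a bin always exists. The error stays in $(-\Delta,\Delta)$ and eventually becomes zero. If an error value occurs twice, omit the changes between the two occurrences, and repeat until all values are distinct.

We obtain an integral $x''$ with $q\cdot x''=Q$ after fewer than $\Delta$ closings and fewer than $\Delta$ openings. Thus $x''$ is a candidate in Step 3, and $|(x-x'')^+|\le2\Delta$. Moreover, $x''_j\in\{x_j,x^*_j\}$ whenever $x_j$ is integral.

By the last property, the point
$$x^\theta=x+\theta(x^*-x'')=(1-\theta)x+\theta x^*+\theta(x-x'')$$
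lies in $[0,1]^B$ for small $\theta>0$. It satisfies $q\cdot x^\theta=Q$, and Lemma 3 gives
$$\psi(x^\theta)\le(1-\theta)(F+2\Delta)+\theta F+2\Delta\theta=F+2\Delta.$$
So $x^\theta$ is feasible for (2). The optimality of $x$ implies $c\cdot(x^*-x'')\ge0$. Hence $c\cdot\hat x\le c\cdot x''\le\mathrm{OPT}$. □

Unless P = NP, the running time cannot be made polynomial, by [3, Theorem 1]. Under the same assumption, Theorem 1(a) shows that the exponent of $\Delta$ in the number of extra fragmentations is optimal.

### 4.2 From chains to triples

The measures in this subsection are nonnegative and supported on the integers of $[-\Delta,\Delta]$. A list of such integers is identified with its counting measure. Two measures are *$\delta$-close* if they differ by at most $\delta$ on every interval. Their first moments then differ by at most $2\delta\Delta$, as is seen by integrating the two tails. Rounding down the distribution function of $\alpha$ gives a list $[\alpha]$ that is 1-close to $\alpha$ and whose entries lie in the support of $\alpha$.

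**Observation 2** *Let $\alpha$ and $\beta$ be $\delta$-close. After discarding mass at most $\delta$ from $\alpha$, the rest can be matched into $\beta$ so that no value increases and the total decrease is at most $5\delta\Delta$. If $\alpha$, $\beta$ and $\delta$ are integral, whole entries are matched to whole entries.*

*Proof* Assume $|\alpha|>\delta$, since otherwise we discard everything. Let $a(u)$ and $b(u)$ be the values found at mass $u$ when $\alpha$ and $\beta$ are sorted increasingly. Closeness gives $b(u-\delta)\le a(u)$ for $\delta<u\le|\alpha|$, and we match these positions. Mass $\delta$ of $\alpha$ and mass at most $2\delta$ of $\beta$ stay unmatched. The bound on the first moments now limits the total decrease to $2\delta\Delta+3\delta\Delta$. □

A *triple* consists of three integers of $[-\Delta,\Delta]$ whose sum is at most zero. A *flow* is a nonnegative weighting of triples. Let $A_1,A_2,A_3$ be lists of $N$ entries each. A flow is $\delta$-close to them if its $r$-th marginal is $\delta$-close to $A_r$ for $r=1,2,3$.

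A *matching* is a family of triples, each taking its $r$-th coordinate from an entry of $A_r$, in which no entry is used twice. Its *defect* is $N$ minus its size. Its *excess* is the sum of all unused entries. The next lemma shows that the defect can be paid for by fragmentations, while only the excess requires spare bins.

**Lemma 4** *If the MP is feasible, one can construct in polynomial time three lists of $N\le\min\{n+1,(m+1)^2\}$ entries and a flow 6-close to them, with the following property. Any matching of defect $h$ and excess at most $g\Delta$, for an integer $g\ge0$, yields in polynomial time a packing with cost at most $\lceil z\rceil$, at most $3g+13$ spare bins, and at most $F+h+g+8$ fragmentations.*

*Proof* Take $(x,y)$ from Lemma 2.

*Selecting bins.* Sort the bins by capacity. Consider the vectors of $[0,1]^B$ whose prefix sums lie between the floors and ceilings of those of $x$. Interval matrices are totally unimodular, so these vectors form an integral polytope. A cheapest vertex gives a set $S$ of cost at most $\lceil z\rceil$ with $|S|\le|x|+1$. The signed sizes of $S$ are 2-close to those of $B$ weighted by $x$.

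*Replacing small items.* Call an item *small* if $w_i\le\Delta/m$, and *large* otherwise. Feasibility of the MP gives $W\le m\Delta$, so there are fewer than $m^2$ large items. In each chain in the support of $y$, replace the small items, of total weight $\omega$, by $\lceil\omega/\Delta\rceil$ *blocks*. These have positive integer weights at most $\Delta$ that sum to $\omega$.

Let $\beta$ be the measure of block weights, each chain being weighted by $y$. A chain has no more blocks than bins, and no more blocks than it had small items. By (1), $|\beta|$ is at most $m+1$, and at most the number of small items plus one. Create one *container* item for each entry of $[\beta]$. By (1) and the bound on first moments, the total weight of the containers is at least that of the small items minus $3\Delta$.

*The lists and the flow.* Let $A_2$ list the signed sizes of the large items, the containers and the bins of $S$. Its length $N$ satisfies the stated bounds. Apply Observation 1 to each modified chain $l$, and put weight $y_l$ on each of its triples $(v_{i-1},\sigma_{e_i},-v_i)$. The second marginal of this flow is 4-close to $A_2$: the errors are 1 from (1), 1 from the containers, and 2 from the bins.

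Let $\rho$ be the first marginal. Each chain starts and ends in state 0, so the third marginal is the mirror image of $\rho$, and $\rho(\{0\})\ge|y|$. Add or delete at most five entries of $[\rho]$ to obtain a list $Z$ of length $N$. Set $A_1=Z$ and $A_3=-Z$. The flow is 6-close to these lists, and the number $k_0$ of zero entries of $Z$ satisfies
$$k_0\ge|y|-6\ge|S|-F-8.\tag{3}$$

*Recovering chains.* Regard the entries of $Z$ as vertices. A matched triple $(u,\sigma_e,-v)$ is an arc from $u$ to $v$, labeled by the element $e$, with $u+\sigma_e\le v$. All in-degrees and out-degrees are at most one, and exactly $h$ vertices have no outgoing arc.

From each zero vertex, follow arcs until the walk arrives at a zero vertex, possibly the same one, or gets stuck. These walks are arc-disjoint, and distinct stuck walks end at distinct vertices. Hence at least $k_0-h$ walks are completed. The labels of a completed walk have total size at most zero, so they form a chain.

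The sum of all entries of the three lists is the total size of $A_2$. Along a completed walk the states cancel. Consequently, the total size of the elements outside completed walks equals the excess plus the sum of the other matched triples. This is at most $g\Delta$. Together with $g$ spare bins, these elements form a chain or the empty set. By Proposition 1 and (3), we can pack the large items and the containers with at most
$$|S|+g-(k_0-h)\le F+h+g+8$$
fragmentations.

*Restoring small items.* This packing also has at most $m+g$ fragmentations, so the containers occupy at most $2m+g+1$ pieces. Remove the containers, and insert whole small items into the room left by these pieces for as long as possible. If some small item remains, each piece has less than $\Delta/m$ of free room. The remaining weight is then at most
$$3\Delta+(2m+g+1)\Delta/m\le(g+6)\Delta.$$
First-Fit packs it without fragmentation into at most $2g+13$ further spare bins. □

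### 4.3 Rounding the flow

Put $p=\min\{n,m^2,\Delta\}$. We use the grouping and halving method of Karmarkar and Karp [13], which loses only a constant per round on triples (see also [8]). We stop it early and keep track of the excess.

**Lemma 5** *For the lists of Lemma 4 and any integer $t\ge1$, a matching of defect $O(t+p2^{-t})$ and excess $O(t\Delta)$ can be found in polynomial time.*

*Proof* We maintain an integral flow $\bar f$, initially zero, and a residual flow $f$, initially that of Lemma 4. To *reduce* $f$ with respect to a family of linear equations that it satisfies means the following. Replace $f$ by a basic nonnegative solution of these equations on its current support, and then move the integer parts of the weights to $\bar f$. The remaining mass is at most the number of equations.

First reduce with respect to the equations that fix all three marginals. There are at most $3(2\Delta+1)$ of them, so afterwards $|f|\le\min\{N+6,6\Delta+3\}=O(p)$.

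Next perform $t$ rounds, stopping earlier if $|f|<12$. In a round, mark in each marginal of $f$ the values found at masses $24,48,\dots$. The marked points and the open intervals that they determine split the line into at most $|f|/12+1$ cells. Each open cell has mass at most 24. Reduce with respect to the equations that fix the masses of all cells in the three marginals.

There are at most $|f|/4+3\le|f|/2$ such equations, so the residual mass is at least halved. An interval cuts at most two cells, so each marginal of $\bar f+f$ changes by at most 48 on every interval. At the end, $|f|\le12+O(p2^{-t})$, and $\bar f+f$ is $(6+48t)$-close to the lists.

Set $\delta=7+48t$. Writing superscripts for marginals, the list $\bar f^{(r)}+[f^{(r)}]$ is $\delta$-close to $A_r$. Match it into $A_r$ by Observation 2. Count the triples of $\bar f$ with multiplicity, and keep those that have no discarded coordinate. Replace their coordinates by the matched entries. No value increases, so we obtain a matching. Its defect is at most $N-|\bar f|+3\delta\le|f|+4\delta$.

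Let $T$ be the sum of the coordinates of the kept triples before the replacement. Every triple has nonpositive sum, so the weighted coordinate sum of $\bar f+f$ is at most $T$. By the bound on first moments, the entries of the three lists sum to at most $T+6\delta\Delta$. By Observation 2, the used entries sum to at least $T-15\delta\Delta$. The excess is therefore at most $21\delta\Delta$.

There are $O(\log n)$ rounds, each solving a linear system of polynomial size. □

We can now prove the main result.

**Theorem 3** *There are an absolute constant $C$ and a deterministic algorithm that, given a feasible VCSBF instance and an integer $s\ge0$, returns a packing with cost at most $\mathrm{OPT}$, at most $s$ spare bins, and at most*
$$F+C\min\{n,m^2,\Delta\}\,2^{-s/C}$$
*fragmentations. The running time is polynomial for $s\ge1$ and pseudo-polynomial for $s=0$. For $s\ge C$ it suffices that the MP be feasible, and the cost is at most $\lceil z\rceil$.*

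*Proof* For $t\ge1$, Lemmas 4 and 5 give cost at most $\lceil z\rceil$ with $O(t)$ spare bins and $F+O(t)+O(p2^{-t})$ fragmentations. Moving a split item whole into a new spare bin removes at least one fragmentation. We can thus eliminate the term $O(t)$. For some constant $C_1$, the result has at most $C_1t$ spare bins and at most $F+C_1p2^{-t}$ fragmentations.

Let $C=\max\{12,2C_1\}$. If $s\ge C_1$, take $t=\lfloor s/C_1\rfloor$. If $s<C_1$, it suffices to have at most $6p$ extra fragmentations, which Theorem 2 provides. That algorithm is polynomial when $\Delta\le m$.

The only case left is $1\le s<C_1$ with $\Delta>m$. Open bins by nondecreasing $c_j/q_j$ for as long as their total capacity does not exceed $W$, and add one spare bin. The cost is at most that of the cheapest fractional selection of capacity $W$, and hence at most OPT. These bins and the items form one chain, which gives at most $m\le p$ fragmentations. □

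**Corollary 1** *A feasible instance can be packed in polynomial time at cost at most $\mathrm{OPT}$, with at most $F$ fragmentations and $O(1+\log\min\{m,\Delta\})$ spare bins. For an unlimited supply of identical unit-cost bins, with no item larger than a bin, $\mathrm{OPT}+O(1+\log\mathrm{OPT})$ bins suffice in total.*

*Proof* Choose $s$ so that the extra term in Theorem 3 is less than one. For identical bins, let $B$ consist of the bins used by First-Fit. Then $\mathrm{OPT}\le m\le2\,\mathrm{OPT}+1$, and a spare bin is an ordinary bin. □

## 5 Analysis of the dual bound

Let $\gamma(N)$ be the largest difference between the optimum and the configuration LP value over BPP instances with at most $N$ items. Here configurations are sets of items. Let $G(n)$ be the least number of spare bins with which every VCSBF instance that has at most $n$ elements and a feasible MP can be packed at cost at most $\lceil z\rceil$ with at most $F$ fragmentations.

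**Theorem 4** *For all $n\ge2$,*
$$\gamma(\lfloor n/2\rfloor)-1\le G(n)\le O(\gamma(3n+3)+1).$$

*Proof* Supply a BPP instance of $k$ items with $k$ identical unit-cost bins, and set $F=0$. Then $z$ is the configuration LP value, which proves the lower bound.

For the upper bound, take the lists and the flow of Lemma 4. Applying Observation 2 in each coordinate gives a fractional matching of size at least $N-24$.

We encode the lists by scores, as in [7]. Give the entries of $A_1,A_2,A_3$ the scores $17,21,22$, respectively. An entry $a$ of score $b$ becomes an item of weight $4\Delta b+a$, and the bins have capacity $240\Delta$. No four items fit into a bin, and every feasible bin has score at most 60. A feasible bin has score exactly 60 if and only if it holds one entry of each list. Three such entries fit exactly when their sum is at most zero.

The fractional matching, completed by singletons, shows that the configuration LP value is at most $N+48$. There is thus a packing into $N+k$ bins with $k\le48+\gamma(3N)$. The total score is $60N$, so at most $60k$ bins have score below 60. The other bins form a matching of defect at most $59k$ and excess at most $177k\Delta$.

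Apply Lemma 4, and remove the extra fragmentations by moving split items into new spare bins. This uses $O(k+1)$ spare bins, and $N\le n+1$. □

Any improvement of the bound $\gamma(N)=O(\log N)$ therefore carries over to heterogeneous bins and to every fragmentation budget. We finally bound the rate of decay in Theorem 3.

**Theorem 5** *For every $s\ge2$ there are arbitrarily large instances with $m$ identical bins, $4m$ items and $F=0$ whose MP is feasible, but in which every packing with $s$ spare bins has at least $m\,2^{-O(s^2\log s)}$ fragmentations.*

*Proof* By [18, Theorem 1], for every large $M$ there is a three-item instance with configuration LP value $M$ and gap $(\frac14+o(1))\sqrt{\log M/\log\log M}$. An LP solution of value $M$ is a fractional partition into triples. Choose $M=2^{O(s^2\log s)}$ so that the gap is at least $546s+3$. Apply Lemma 1 with $r=1$ and any $R\ge2$. By part (a), the MP is feasible. By part (b), at least $R=m/M$ fragmentations are needed. □

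## 6 Conclusions

We have extended the pseudo-polynomial solvability of the VCSBF from the pricing problem to the whole problem, at the expense of $6\Delta$ extra fragmentations. The exponent of $\Delta$ in this loss is optimal unless P = NP. Spare bins reduce the loss exponentially, and logarithmically many remove it in polynomial time.

Some gaps remain. The function $G(n)$ lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$, and by Theorem 4 determining it amounts to determining the integrality gap of the BPP. The best decay relative to the dual bound lies between $2^{-O(s^2\log s)}$ and $2^{-\Omega(s)}$. We also do not know whether $6\Delta$ can be replaced by $o(\Delta)$.

## References

1. Behrend, F.A.: On sets of integers which contain no three terms in arithmetical progression. Proc. Natl. Acad. Sci. USA **32**, 331–332 (1946)
2. Blackwell, D.: An analog of the minimax theorem for vector payoffs. Pacific J. Math. **6**, 1–8 (1956)
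3. Casazza, M.: New formulations for variable cost and size bin packing problems with item fragmentation. Optimization Letters **13**(2), 379–398 (2019)
4. Casazza, M., Ceselli, A.: Exactly solving packing problems with fragmentation. Computers & Operations Research **75**, 202–213 (2016)
5. Chen, Y., Li, S., Liang, Z.: Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037 (2025)
6. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Mathematical Programming **34**, 251–264 (1986)
7. Doron-Arad, I.: Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447 (2026)
8. Eisenbrand, F., Pálvölgyi, D., Rothvoß, T.: Bin packing via discrepancy of permutations. ACM Trans. Algorithms **9**(3) (2013)
9. Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Trans. Algorithms **16**(1) (2020)
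10. Epstein, L., Levin, A.: An APTAS for generalized cost variable-sized bin packing. SIAM J. Comput. **38**(1), 411–428 (2008)
11. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
12. Hoberg, R., Rothvoss, T.: A logarithmic additive integrality gap for bin packing. In: Proc. SODA, pp. 2616–2625 (2017)
13. Karmarkar, N., Karp, R.M.: An efficient approximation scheme for the one-dimensional bin-packing problem. In: Proc. FOCS, pp. 312–320 (1982)
14. LeCun, B., Mautor, T., Quessette, F., Weisser, M.A.: Bin packing with fragmentable items: Presentation and approximations. Theoretical Computer Science **602**, 50–59 (2015)
15. Mandal, C., Chakrabarti, P., Ghose, S.: Complexity of fragmentable object bin packing and an application. Computers & Mathematics with Applications **35**(11), 91–97 (1998)
16. Menakerman, N., Rom, R.: Bin packing with item fragmentation. In: Proc. WADS, pp. 313–324 (2001)
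17. OpenAI: Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math (2026)
18. Ripatti, A.: Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601 (2026)
19. Shachnai, H., Tamir, T., Yehezkely, O.: Approximation schemes for packing with item fragmentation. Theory of Computing Systems **43**(1), 81–98 (2008)
20. Shachnai, H., Yehezkely, O.: Fast asymptotic FPTAS for packing fragmentable items with costs. In: Proc. FCT, pp. 482–493 (2007)
21. Valério de Carvalho, J.M.: Exact solution of bin-packing problems using column generation and branch-and-bound. Annals of Operations Research **86**, 629–659 (1999)
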